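# Learning Mixtures of Submodular Shells with an Optimal Charge for Approximate Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Bilmes bounded the risk of a submodular mixture trained with $\rho$-approximate inference by $1/\rho$ times a hinge loss, plus a non-vanishing term $(1-\rho)M/\rho$, where $M$ is the number of components. We remove the factor $1/\rho$, allow any bounded loss, and make prediction as well as training efficient. For monotone submodular components over a matroid, we replace the non-vanishing term by $a$ times the score of the reference output plus $b$ times the score of the reference elements that the prediction misses. With polynomially many value queries, this is possible if and only if $a+b(1-p)\ge(1-p)^{1/p}$ for all $0<p\le 1/2$. The region contains $(\frac1{2e},\frac1{2e})$, which rests on a refinement of the $1-1/e$ guarantee for submodular maximization. It also contains $(0,\frac12)$, which has no fixed term.

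## 1 Introduction

A set function $f:2^V\to\mathbb R$ is *submodular* when the gain $f(j\mid S)=f(S\cup\{j\})-f(S)$ of an element $j\notin S$ does not increase as $S$ grows. It is *monotone* when all gains are nonnegative. Nonnegative combinations preserve both properties, so one can build a score from simple components and learn their weights. Maximizing such a score under a cardinality constraint is NP-hard. A factor $1-1/e$ is attainable, and no better factor is attainable with polynomially many value queries [2, 3].

Lin and Bilmes [1] studied how this approximation affects learning. Their components are *shells*, templates that yield a submodular function on the ground set of each input. With $\rho=1-1/e$, their main theorem bounds the risk by about $1.58$ times a hinge loss plus $0.58M$, however much data is available. It requires an approximation algorithm for the score plus the loss, and it concerns a predictor that maximizes the score exactly. They suggest that the additional risk might vanish under further assumptions.

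In this paper we charge the approximation error partly to the whole reference output and partly to the elements of it that are missed. We determine exactly which pairs of charges are possible (Theorems 1 and 3). The main ingredient is a new inference algorithm, whose guarantee against each feasible set improves with the overlap between that set and its output (Theorem 2). We also improve the bound for exact prediction, and show that for general losses exact prediction cannot match our guarantee (Theorem 4).

## 2 Structured Prediction

An input $x$ has a ground set $V_x$ of size at most $n$ and a family $\mathcal Y_x\subseteq2^{V_x}$ of feasible outputs. Examples $(x_t,y_t)$, $t=1,\dots,T$, are drawn independently from a fixed distribution, with *reference* $y_t\in\mathcal Y_{x_t}$. Predicting $z$ costs $\ell_{x,y}(z)\in[0,B]$, and we assume nothing else about the loss. The risk of a predictor $h$ is $R(h)=\mathbb E\,\ell_{x,y}(h(x))$, where the expectation includes any randomness of $h$.

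Set functions are given by value oracles and matroids by independence oracles. Running times count oracle calls and operations on real numbers.

## 3 Submodular Shell Scores

On input $x$, the shells give a vector of set functions $\boldsymbol f_x:2^{V_x}\to[0,1]^M$. A weight vector $\boldsymbol w\in W=[0,1]^M$ defines the score $\boldsymbol w^\top\boldsymbol f_x$. A subscript $t$ refers to the $t$-th example. All monotone submodular functions below vanish on $\emptyset$.

To speak of the score that a prediction misses, we divide the score of the reference among its elements. For monotone submodular $f$, put

$$m(j)=f(j\mid V\setminus\{j\}),\qquad g(S)=f(S)-\sum_{j\in S}m(j).$$

The function $g$ is again monotone submodular. As in [4], the modular part $m$ will incur no charge.

**Definition 1** (credit). *Fix an order on $V$. The credit of $j\in y$ is $\mu^y(j)=g(j\mid\{i\in y:i<j\})$. For $S\subseteq y$, let $\mu^y(S)=\sum_{j\in S}\mu^y(j)$.*

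Telescoping and submodularity give

$$\mu^y(y)=g(y),\qquad 0\le\mu^y(S)\le g(S)\le f(S)\quad(S\subseteq y).\tag{1}$$

Credits are linear in $f$. So if $\boldsymbol\mu^y$ is the vector of credits of the shells, the mixture has credits $\boldsymbol w^\top\boldsymbol\mu^y$.

## 4 Learning with Approximate Inference

### 4.1 Large Margin Learning

The average hinge loss and the average reference score of $\boldsymbol u\in W$ are

$$H_T(\boldsymbol u)=\frac1T\sum_{t}\Big(\max_{z\in\mathcal Y_t}\big[\ell_t(z)+\boldsymbol u^\top\boldsymbol f_t(z)\big]-\boldsymbol u^\top\boldsymbol f_t(y_t)\Big),\qquad A_T(\boldsymbol u)=\frac1T\sum_t\boldsymbol u^\top\boldsymbol f_t(y_t).$$

We write $H(\boldsymbol u)$ for the expected hinge loss. Theorem 1 of [1] assumes $\rho$-approximate *loss augmented inference* (LAI), that is, approximate maximization of score plus loss. With probability $1-\delta$, it bounds the risk of the exact maximizer of the learned score by

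$$\frac1\rho H_T(\boldsymbol w^*)+\frac{1-\rho}{\rho}M+\frac{MG}{\rho}\sqrt{\frac{2(1+\log T)}T}+B\sqrt{\frac2T\log\frac1\delta}.\tag{2}$$

Here $\boldsymbol w^*$ is the vector learned with exact LAI, and $G$ bounds the norm of the updates.

Algorithm 1 uses only a *decoder* $\mathrm{Dec}(x,\boldsymbol w)$, which approximately maximizes the score and does not see the reference. Its update is a perceptron step corrected by a *charge* $\boldsymbol\pi(y,z)\in\mathbb R^M$. The charge is chosen so that, for every $\boldsymbol w$, the quantity $\boldsymbol w^\top\boldsymbol\pi$ covers the decoder's expected shortfall from the reference score.

---

**Algorithm 1:** Projected descent with a charge.

Set $\boldsymbol w_1=\boldsymbol 0$ and $\eta=\sqrt{M/T}/G$. For $t=1,\dots,T$:

1. Decode $z_t=\mathrm{Dec}(x_t,\boldsymbol w_t)$.
2. Compute $\boldsymbol d_t=\boldsymbol f_t(z_t)-\boldsymbol f_t(y_t)+\boldsymbol\pi_t(y_t,z_t)$.
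3. Let $\boldsymbol w_{t+1}$ be the Euclidean projection of $\boldsymbol w_t-\eta\boldsymbol d_t$ onto $W$.

**Return** the predictor $\hat h$ that draws $t\in\{1,\dots,T\}$ uniformly and outputs $\mathrm{Dec}(x,\boldsymbol w_t)$.

---

From now on $G$ bounds the Euclidean norm of every possible $\boldsymbol d_t$. The charges in Theorem 1 satisfy $\boldsymbol 0\le\boldsymbol\pi\le\boldsymbol f(y)$, so $G=\sqrt M$ is always valid there.

### 4.2 Approximate inference

Let $\varphi(p)=(1-p)^{1/p}$ on $[0,1]$, with $\varphi(0)=1/e$. Throughout, $a,b\ge0$ and $a+b\le1$.

**Definition 2** (admissible pair). *The pair $(a,b)$ is admissible if $a+b(1-p)\ge\varphi(p)$ for all $p\in(0,1/2]$.*

The pairs $(\frac1e,0)$, $(\frac1{2e},\frac1{2e})$ and $(0,\frac12)$ are admissible. Lemma 1 in Appendix A shows that each admissible pair has a constant $\theta\in[0,1]$ with

$$\theta\varphi(p)+(1-\theta)\frac{1-p}2\le a+b(1-p)\qquad\text{for all }p\in[0,1].\tag{3}$$

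The decoder maintains a point $\boldsymbol p$ in the convex hull $P$ of the indicator vectors of feasible sets. It measures gains along a path $\boldsymbol q(s)$ that ends at $\boldsymbol p$:

$$q_j(s)=\max\{0,\;1-(1-p_j)s^{-p_j}\},\qquad 0<s\le1.\tag{4}$$

Element $j$ enters this path at time $\varphi(p_j)$, so elements that are likely to be selected enter earlier. We write $U\sim\boldsymbol q$ for a set that contains each $j$ independently with probability $q_j$. Note that $g(j\mid U)=0$ when $j\in U$.

---

**Algorithm 2:** Decoding with staggered entry times.

**Input:** $f=m+g$, a bound $\Delta\ge\max_jf(\{j\})$, and an accuracy $\varepsilon$, with $\Delta,\varepsilon>0$.

Start at any $\boldsymbol p\in P$. Repeat $N=\lceil(n\Delta/\varepsilon)^2\rceil$ times:

1. Record $\boldsymbol p$. Draw $s$ uniformly from $(0,1]$, then $U\sim\boldsymbol q(s)$ and $U'\sim\boldsymbol p$.
2. Set $\xi_j=m(j)+\theta\,\mathbf 1[s>\varphi(p_j)]\,g(j\mid U)+\frac{1-\theta}2\,g(j\mid U'\setminus\{j\})$ for each $j$.
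3. Replace $\boldsymbol p$ by the Euclidean projection of $\boldsymbol p+\boldsymbol\xi/(\Delta\sqrt N)$ onto $P$.

**Return** the swap rounding [5] of a uniformly chosen recorded point.

---

### 4.3 Analysis

Define the total credit and the missed credit on the training run:

$$C_T(\boldsymbol u)=\frac1T\sum_t\boldsymbol u^\top\boldsymbol\mu_t^{y_t}(y_t),\qquad C_T^{\rm miss}(\boldsymbol u)=\frac1T\sum_t\boldsymbol u^\top\boldsymbol\mu_t^{y_t}(y_t\setminus z_t).$$

Both are computable, and (1) gives $C_T^{\rm miss}\le C_T\le A_T\le M$.

**Theorem 1.** *Let*

$$\Gamma(T)=G\sqrt{\frac MT}+\big(B+2G\sqrt M\big)\sqrt{\frac{\log(1/\delta)}{2T}}.$$

*In each case below, with probability at least $1-\delta$, the bound holds for all $\boldsymbol u\in W$ simultaneously.*

*(i) Let the shells and feasible sets be arbitrary. Suppose the decoder's expected score is at least $\rho$ times the maximum, and take $\boldsymbol\pi=(1-\rho)\boldsymbol f(y)$. Then*

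$$R(\hat h)\le H_T(\boldsymbol u)+(1-\rho)A_T(\boldsymbol u)+\Gamma(T).$$

*(ii) Let the shells be monotone submodular, and let each $\mathcal Y_x$ be the bases, or the independent sets, of a matroid. For admissible $(a,b)$, decode by Algorithm 2 with $\Delta=M$, and take $\boldsymbol\pi=a\boldsymbol\mu^y(y)+b\boldsymbol\mu^y(y\setminus z)$. Then*

$$R(\hat h)\le H_T(\boldsymbol u)+a\,C_T(\boldsymbol u)+b\,C_T^{\rm miss}(\boldsymbol u)+\Gamma(T)+\varepsilon.$$

*Training and prediction take time polynomial in $n,M,T$ and $1/\varepsilon$.*

The proof is in Appendix B. One may take $\varepsilon=T^{-1/2}$ and, since the bound is uniform, $\boldsymbol u=\boldsymbol w^*$. Table 1 compares the result with (2).

Table 1: Risk bounds without their vanishing terms, for $\rho=1-1/e$.

| Result | Bound |
|---|---|
| Lin and Bilmes [1] | $1.582\,H_T+0.582\,M$ |
| Theorem 1(i) | $H_T+0.368\,A_T$ |
| Theorem 1(ii), $(\frac1{2e},\frac1{2e})$ | $H_T+0.184\,C_T+0.184\,C_T^{\rm miss}$ |
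| Theorem 1(ii), $(0,\frac12)$ | $H_T+0.5\,C_T^{\rm miss}$ |

Part (ii) rests on the following guarantee, proved in Appendix A.

**Theorem 2.** *Let $f$ be monotone submodular, let $\mathcal Y$ be the bases or the independent sets of a matroid, and let $(a,b)$ be admissible. The output $z$ of Algorithm 2 satisfies, for every $y\in\mathcal Y$,*

$$\mathbb Ef(z)\ge f(y)-a\,\mu^y(y)-b\,\mathbb E\mu^y(y\setminus z)-\varepsilon.$$

For instance, $\mathbb Ef(z)\ge f(y)-\frac1{2e}\big(f(y)+\mathbb Ef(y\setminus z)\big)-\varepsilon$. Half of the classical loss $f(y)/e$ is thus paid only on missed elements.

Theorem 1 also has a population form. Let $H_{a,b}(\boldsymbol u)$ be the expected hinge loss with $\ell(z)$ replaced by $\ell(z)+\boldsymbol u^\top\boldsymbol\pi(y,z)$. It is convex in $\boldsymbol u$.

**Corollary 1.** *In the setting of Theorem 1(ii), put $\varepsilon_T=G\sqrt{M/T}+\varepsilon$. For every $\boldsymbol u\in W$,*

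$$\mathbb ER(\hat h)\le\min\big\{H(\boldsymbol u)+\mathbb E\,\boldsymbol u^\top\boldsymbol\pi(y,\hat h(x)),\;H_{a,b}(\boldsymbol u)\big\}+\varepsilon_T.\tag{5}$$

*If $(a,b)=(0,\frac12)$ and $\boldsymbol u^\top\boldsymbol\mu^y(y\setminus z)\le\Lambda\,\ell_{x,y}(z)$ always holds for some $\Lambda<2$, then*

$$\mathbb ER(\hat h)\le\frac{H(\boldsymbol u)+\varepsilon_T}{1-\Lambda/2}.$$

The last bound has no non-vanishing additive term, and its hypothesis concerns only the comparator $\boldsymbol u$.

The coefficients in (5) cannot be improved, even with one shell, a submodular loss, and the larger charge obtained by replacing credits with scores.

**Theorem 3.** *Let $\kappa\ge0$, and suppose that $\kappa<1$ or that $(a,b)$ is not admissible. There are constants $B,c,\gamma>0$ and, for infinitely many $n$, a problem with one monotone submodular shell, a monotone submodular loss and a cardinality constraint, with the following property. Every predictor $h$ that makes at most $e^{cn}$ value queries per input, however it was trained, satisfies*

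$$R(h)\ge\kappa H(1)+a\,\mathbb Ef(y)+b\,\mathbb Ef(y\setminus h(x))+\gamma.$$

*If $(a,b)$ is not admissible, then for another bounded loss every such predictor has $R(h)\ge H_{a,b}(1)+\gamma$.*

The proof is in Appendix C.

### 4.4 Exact prediction

Theorem 1 concerns a randomized, efficient predictor. The predictor in (2) is instead $h_{\boldsymbol w}(x)\in\operatorname{argmax}_z\boldsymbol w^\top\boldsymbol f_x(z)$. The charge improves the bound for this predictor too.

**Proposition 1.** *Let $\rho,\sigma\in(0,1]$. Run Algorithm 1 with $\boldsymbol\pi=(1-\rho)\boldsymbol f(y)$, obtaining $z_t$ from an LAI routine such that*

$$\mathbb E\big[\boldsymbol w^\top\boldsymbol f(z)+\ell(z)\big]\ge\max_{z'}\big[\rho\,\boldsymbol w^\top\boldsymbol f(z')+\sigma\ell(z')\big]-\varepsilon.$$

*Let $\bar{\boldsymbol w}=\frac1T\sum_t\boldsymbol w_t$. With probability at least $1-\delta$, for all $\boldsymbol u\in W$,*

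$$R(h_{\bar{\boldsymbol w}})\le\frac1\sigma\big(H_T(\boldsymbol u)+(1-\rho)A_T(\boldsymbol u)+\Gamma(T)+\varepsilon\big).$$

The hypothesis of [1] is the case $\sigma=\rho$, $\varepsilon=0$. For a nonnegative modular loss over a matroid, Theorem 2 with $(a,b)=(\frac1e,0)$ gives $\rho=1-1/e$ and $\sigma=1$, because adding a modular function does not change the credits.

For general losses, the change of predictor is necessary.

**Theorem 4.** *Fix $M\ge5$ and $\tau\in(0,1/8)$. There are $c>0$ and, for infinitely many $n$, a family of $M$ problems with monotone submodular shells and a cardinality constraint, such that:*

- *the loss is a constant minus a monotone submodular function;*
- *each problem has a $\boldsymbol u\in W$ with hinge loss $0$ and reference score $3/4$;*
- *for every learner that makes at most $e^{cn}$ queries to the shells and the loss and returns a nonzero $\boldsymbol w\ge0$, some problem has $R(h_{\boldsymbol w})\ge3/4-\tau$ with probability at least $1-4/M-o(1)$.*

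On these problems Theorem 1(i) with the greedy algorithm gives risk at most $3/(4e)+\Gamma(T)$. Proposition 1 is proved in Appendix B and Theorem 4 in Appendix D.

## 5 Application to Document Summarization

### 5.1 The ROUGE loss

In extractive summarization, the ground set consists of sentences, and the natural loss is one minus the ROUGE recall. This loss is supermodular, so greedy LAI has no guarantee for it, and [1] substitutes a modular loss. Theorem 1 applies to one minus ROUGE directly. Algorithm 1 never evaluates the loss, so the same predictor satisfies the bound for each bounded evaluation measure.

### 5.2 Length budgets

Summaries usually obey a constraint $\sum_{j\in z}c_j\le L$, where $c_j>0$ is the length of sentence $j$. Theorem 1(i) covers this case with $\rho=1-1/e$ by the algorithm of [6]. Part (ii) extends when sentences are short relative to the budget.

**Proposition 2.** *Under a length budget with all $c_j\le\lambda L$, where $\lambda<1$, a polynomial-time decoder satisfies Theorem 2 with an additional loss of $\lambda f(y)$. After $\lambda\boldsymbol f(y)$ is added to the charge, Theorem 1(ii) holds with the additional term $\lambda A_T(\boldsymbol u)$.*

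The proof is in Appendix A.

## 6 Related work

The closest work is [1]. Kulesza and Pereira [7] showed that an approximation guarantee for inference need not yield one for learning, and Finley and Joachims [8] analyzed approximate cutting-plane training. The framework of [1] was later used for image summarization [9]. Ross et al. [10] learn to imitate the greedy algorithm, but they assume that the reward itself is submodular and available during training.

Updates toward a reference without LAI go back to the structured perceptron [11]. Raman et al. [12] use them with greedy inference and obtain utility regret bounds with a non-vanishing term. Bärmann et al. [13] analyze them by online linear optimization. Comparison with a scaled benchmark appears in Kakade et al. [14]. Theorem 1(i) and Proposition 1 are short combinations of these ideas. Our main contribution is the exact region of charges.

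Algorithm 2 follows the non-oblivious approach of Filmus and Ward [15], in the form of ascent along a vector field [16, 17]. Those guarantees compare the output with a fixed fraction of $f(y)$. The pair $(\frac1e,0)$ in Theorem 2 recovers the curvature guarantee of Sviridenko et al. [4]. The pair $(0,\frac12)$ uses a standard gradient inequality [18], and is related to the recovery of stable instances by local search [19]. To our knowledge, the curved part of the region and the optimality of the whole region have not appeared before.

The path (4) is a time-changed trajectory of measured continuous greedy [20]. That algorithm gives the ratio $1-\varphi(p)$ for choosing $pn$ of $n$ elements, and Filmus et al. [21] prove matching hardness when $1/p$ is an integer. Here $\varphi$ is applied separately to each element, in an arbitrary matroid. Our lower bounds use the hidden-set method of [3, 22, 23]. The construction in Appendix C also shows that $1-\varphi(p)$ is the optimal ratio for every rational $p\le1/2$.

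## 7 Conclusions

Approximate inference need not inflate the hinge loss or restrict the loss function. For monotone submodular mixtures over matroids, its remaining cost can be divided between the reference and the missed elements in exactly the ways allowed by Definition 2. The lower bounds are for value oracles, so explicitly given shells may allow smaller charges. We do not claim that the vanishing term or the running time is optimal.

## Appendix A: The decoder

**Lemma 1.** *The function $\varphi$ is concave, and every admissible pair has a $\theta\in[0,1]$ satisfying (3).*

*Proof.* On $[0,1)$ we have $\varphi=e^{-\psi}$ with $\psi(p)=\sum_{k\ge0}p^k/(k+1)$. Thus $\psi'=\sum_k c_kp^k$, where $c_k=(k+1)/(k+2)$ is increasing and below $1$. The coefficient of $p^k$ in $(\psi')^2$ is $\sum_{i=0}^kc_ic_{k-i}\le(k+1)c_{k+1}$, and the right side is the coefficient of $p^k$ in $\psi''$. Hence $\varphi''=\varphi\,((\psi')^2-\psi'')\le0$.

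Let $K(\theta,p)$ be the left side of (3) minus the right side. Admissibility gives $K(1,p)\le0$ on $[0,\frac12]$. The affine function $K(0,\cdot)$ is nonpositive at $\frac12$, since $\varphi(\frac12)=\frac14$, and at $1$, since $a\ge0$. Therefore $\max_p\min_\theta K\le0$. As $K$ is continuous, affine in $\theta$ and concave in $p$, the minimax theorem gives (3). ∎

This also verifies the three examples in Section 4.2. The function $\varphi$ is decreasing, and $\frac1{2e}+\frac1{2e}(1-p)$ is its tangent at $0$. So $\theta=1$ serves the first two pairs. The concave function $\varphi(p)-(1-p)/2$ vanishes at $\frac12$ and $1$, and is therefore nonpositive on $[0,\frac12]$. So $(0,\frac12)$ is admissible, with $\theta=0$.

Let $F(\boldsymbol p)=\mathbb E_{U\sim\boldsymbol p}\,g(U)$ be the multilinear extension of $g$. We use the following standard facts.

- For $U\sim\boldsymbol p$, we have $\mathbb Eg(j\mid U\setminus\{j\})=\partial_jF(\boldsymbol p)$ and $\mathbb Eg(j\mid U)=(1-p_j)\partial_jF(\boldsymbol p)$.
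- The multilinear extension of a submodular function has $\partial_j^2F=0$ and $\partial_i\partial_jF\le0$. In particular, it is concave along nonnegative directions.
- Swap rounding [5] turns a point $\boldsymbol p$ of a matroid's base or independence polytope into a feasible set $z$ in polynomial time, with $\Pr[j\in z]=p_j$ and $\mathbb Eg(z)\ge F(\boldsymbol p)$.
- Euclidean projection onto these polytopes takes polynomial time [24].

**Lemma 2.** *For $\boldsymbol p\in[0,1]^V$, let $v_j=\int_{\varphi(p_j)}^1\mathbb E_{U\sim\boldsymbol q(s)}\,g(j\mid U)\,ds$. For every $y\subseteq V$,*

$$F(\boldsymbol p)+\langle\boldsymbol v,\mathbf 1_y-\boldsymbol p\rangle\ge\sum_{j\in y}\mu^y(j)\big(1-\varphi(p_j)\big),\tag{6}$$

$$F(\boldsymbol p)+\tfrac12\langle\nabla F(\boldsymbol p),\mathbf 1_y-\boldsymbol p\rangle\ge\sum_{j\in y}\mu^y(j)\Big(1-\frac{1-p_j}2\Big).\tag{7}$$

*Proof.* If $p_j\in\{0,1\}$, then $q_j$ is constant and equal to $p_j$. Otherwise $q_j$ is zero up to $\varphi(p_j)>0$ and smooth afterwards. In all cases $q_j$ is Lipschitz on $(0,1]$, $q_j(1)=p_j$, and almost everywhere

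$$s\,q_j'(s)=\mathbf 1[s>\varphi(p_j)]\;p_j\,(1-q_j(s)).$$

Put $\Phi(s)=F(\boldsymbol q(s))$. The chain rule gives

$$s\,\Phi'(s)=\sum_j\mathbf 1[s>\varphi(p_j)]\;p_j\;\mathbb E_{U\sim\boldsymbol q(s)}\,g(j\mid U).$$

Integrating by parts,

$$\langle\boldsymbol v,\boldsymbol p\rangle=\int_0^1s\,\Phi'(s)\,ds=F(\boldsymbol p)-\int_0^1\Phi(s)\,ds.$$

Let $y_s=\{j\in y:\varphi(p_j)<s\}$. The left side of (6) therefore equals

$$\int_0^1\mathbb E_{U\sim\boldsymbol q(s)}\Big[g(U)+\sum_{j\in y_s}g(j\mid U)\Big]ds.$$

By submodularity, monotonicity and (1), the bracket is at least $g(U\cup y_s)\ge g(y_s)\ge\mu^y(y_s)$. Integrating over $s$ proves (6).

For (7), let $\boldsymbol p^+$ and $\boldsymbol p^-$ be the coordinatewise maximum and minimum of $\boldsymbol p$ and $\mathbf 1_y$. Directional concavity gives $F(\boldsymbol p^\pm)\le F(\boldsymbol p)+\langle\nabla F(\boldsymbol p),\boldsymbol p^\pm-\boldsymbol p\rangle$. Since $\boldsymbol p^++\boldsymbol p^-=\boldsymbol p+\mathbf 1_y$, the left side of (7) is at least $\frac12(F(\boldsymbol p^+)+F(\boldsymbol p^-))$. Finally, $F(\boldsymbol p^+)\ge g(y)=\mu^y(y)$, and (1) gives $F(\boldsymbol p^-)\ge\sum_{j\in y}\mu^y(j)p_j$. ∎

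**Proof of Theorem 2.** Fix $y\in\mathcal Y$. Write $\tilde F(\boldsymbol p)=\langle\boldsymbol m,\boldsymbol p\rangle+F(\boldsymbol p)$ for the multilinear extension of $f$, and put

$$\Psi(\boldsymbol p)=f(y)-a\,\mu^y(y)-b\sum_{j\in y}\mu^y(j)(1-p_j).$$

Given $\boldsymbol p$, the vector $\boldsymbol\xi$ has mean $\boldsymbol m+\theta\boldsymbol v+\frac{1-\theta}2\nabla F(\boldsymbol p)$. Combine (6) and (7) with weights $\theta$ and $1-\theta$, add the modular part, and apply (3). This yields

$$\tilde F(\boldsymbol p)+\mathbb E\big[\langle\boldsymbol\xi,\mathbf 1_y-\boldsymbol p\rangle\mid\boldsymbol p\big]\ge\Psi(\boldsymbol p).$$

We have $0\le\xi_j\le m(j)+g(\{j\})\le\Delta$. Let $\zeta=1/(\Delta\sqrt N)$. Projection onto $P$ does not increase the distance to $\mathbf 1_y$, so the iterates satisfy

$$2\zeta\langle\boldsymbol\xi^k,\mathbf 1_y-\boldsymbol p^k\rangle\le\|\boldsymbol p^k-\mathbf 1_y\|^2-\|\boldsymbol p^{k+1}-\mathbf 1_y\|^2+\zeta^2n\Delta^2.$$

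Summing over $k$ gives $\frac1N\sum_k\langle\boldsymbol\xi^k,\mathbf 1_y-\boldsymbol p^k\rangle\le n\Delta/\sqrt N\le\varepsilon$. A uniformly chosen recorded point thus satisfies

$$\mathbb E\tilde F(\boldsymbol p)\ge\mathbb E\Psi(\boldsymbol p)-\varepsilon.\tag{8}$$

Rounding gives $\mathbb E[f(z)\mid\boldsymbol p]\ge\tilde F(\boldsymbol p)$ and $\mathbb E[\mu^y(y\setminus z)\mid\boldsymbol p]=\sum_{j\in y}\mu^y(j)(1-p_j)$. The theorem follows. ∎

**Proof of Proposition 2.** Run the ascent on $P=\{\boldsymbol p\in[0,1]^V:\langle\boldsymbol c,\boldsymbol p\rangle\le L\}$. The proof of (8) is unchanged.

Round $(1-\lambda)\boldsymbol p$ by the usual pipage steps. While two coordinates $i,j$ are fractional, move along $\pm(\boldsymbol e_i/c_i-\boldsymbol e_j/c_j)$ until one becomes integral, choosing the sign so that the move has mean zero. Round the last fractional coordinate, if there is one, with its own probability. The moves preserve length and the last step adds at most $\lambda L$, so the output $z$ is feasible.

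The function $\tilde F$ is convex along each move and affine in the last coordinate. Hence $\mathbb E[f(z)\mid\boldsymbol p]\ge\tilde F((1-\lambda)\boldsymbol p)\ge(1-\lambda)\tilde F(\boldsymbol p)$. Since $\Psi\le f(y)$, (8) gives

$$\mathbb Ef(z)\ge\mathbb E\Psi(\boldsymbol p)-\lambda f(y)-\varepsilon.$$

Also $\Pr[j\notin z\mid\boldsymbol p]\ge1-p_j$, which proves the decoding guarantee. The risk bound follows from the argument of Appendix B with the enlarged charge. ∎

## Appendix B: The risk bounds

Let $X_t=\ell_t(z_t)+\boldsymbol w_t^\top\boldsymbol d_t$, and let $\mathbb E_t$ denote expectation given the rounds before $t$. The telescoping argument of Appendix A, now applied on $W$, gives for every $\boldsymbol u\in W$

$$\sum_t(\boldsymbol w_t-\boldsymbol u)^\top\boldsymbol d_t\le\frac M{2\eta}+\frac{\eta G^2T}2=G\sqrt{MT}.$$

Together with the definition of the hinge loss, this implies

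$$\frac1T\sum_tX_t-G\sqrt{\frac MT}\;\le\;\frac1T\sum_t\big(\ell_t(z_t)+\boldsymbol u^\top\boldsymbol d_t\big)\;\le\;H_T(\boldsymbol u)+\frac1T\sum_t\boldsymbol u^\top\boldsymbol\pi_t(y_t,z_t).\tag{9}$$

Each $X_t$ lies in $[-G\sqrt M,\,B+G\sqrt M]$ and does not depend on $\boldsymbol u$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$, for all $\boldsymbol u\in W$,

$$\frac1T\sum_t\mathbb E_tX_t\le H_T(\boldsymbol u)+\frac1T\sum_t\boldsymbol u^\top\boldsymbol\pi_t(y_t,z_t)+\Gamma(T).\tag{10}$$

**Proof of Theorem 1.** The decoder does not see $y_t$, so $\mathbb E_t\ell_t(z_t)$ is the risk of $\mathrm{Dec}(\cdot,\boldsymbol w_t)$. The average of these risks is $R(\hat h)$.

In case (i), $\boldsymbol d_t=\boldsymbol f_t(z_t)-\rho\boldsymbol f_t(y_t)$ and $y_t$ is feasible, so $\mathbb E_t\,\boldsymbol w_t^\top\boldsymbol d_t\ge0$. In case (ii), apply Theorem 2 to $\boldsymbol w_t^\top\boldsymbol f_t$ and $y_t$. Linearity of the credits gives $\mathbb E_t\,\boldsymbol w_t^\top\boldsymbol d_t\ge-\varepsilon$. Both bounds now follow from (10). ∎

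**Proof of Corollary 1.** Take expectations in (9). The left side has expectation at least $\mathbb ER(\hat h)-\varepsilon_T$. The middle has expectation at most $H_{a,b}(\boldsymbol u)$. For uniform $t$, the triple $(x_t,y_t,z_t)$ has the same law as $(x,y,\hat h(x))$ on a fresh example. So the right side has expectation $H(\boldsymbol u)+\mathbb E\,\boldsymbol u^\top\boldsymbol\pi(y,\hat h(x))$, and (5) follows. Under the last hypothesis, the expected charge is at most $\frac\Lambda2\mathbb ER(\hat h)$, and we rearrange. ∎

**Proof of Proposition 1.** Inequality (10) remains valid when $z_t$ depends on $y_t$. The hypothesis gives

$$\mathbb E_tX_t\ge\mathbb E_t\Big[\max_z\big[\rho\,\boldsymbol w_t^\top\boldsymbol f_t(z)+\sigma\ell_t(z)\big]-\rho\,\boldsymbol w_t^\top\boldsymbol f_t(y_t)\Big]-\varepsilon=\sigma H\big(\tfrac\rho\sigma\boldsymbol w_t\big)-\varepsilon.$$

By convexity, the left side of (10) is at least $\sigma H(\frac\rho\sigma\bar{\boldsymbol w})-\varepsilon$. Substituting $z=h_{\bar{\boldsymbol w}}(x)$ into the hinge loss gives $H(\frac\rho\sigma\bar{\boldsymbol w})\ge R(h_{\bar{\boldsymbol w}})$. ∎

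## Appendix C: Proof of Theorem 3

**Parameters.** Choose a rational $p\in(0,\frac12]$ and $\omega\ge0$ with

$$\omega+\varphi(p)>\kappa\omega+a+b(1-p).\tag{11}$$

If $(a,b)$ is not admissible, this is possible with $\omega=0$. If $\kappa<1$, any large $\omega$ works. Let $r=1/p\ge2$, let $k=pn$ be an integer, and let $\tau>0$ be a small constant. The feasible sets are the $k$-subsets of $V$. The reference $y$ is uniform among them and is drawn afresh for each example. The input is the value oracle of the following function.

**The shell.** For $S\subseteq V$, let $\alpha$ be the fraction of $V\setminus y$ outside $S$, and let $\beta$ be the fraction of $y$ outside $S$. Then $(1-p)\alpha+p\beta=1-|S|/n$. Define $f(S)=1-Q(\alpha,\beta)$, where

$$Q(\alpha,\beta)=\begin{cases}\big((1-p)\alpha+p\beta\big)^r,&\beta\ge\alpha-\tau,\\[2pt](\alpha-p\tau)^{r-1}\big(\beta+(1-p)\tau\big),&\beta\le\alpha-\tau.\end{cases}$$

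On the boundary, both pieces have value $(\alpha-p\tau)^r$ and gradient $(\alpha-p\tau)^{r-1}(r-1,\,1)$. Since $r\ge2$, all first and second partial derivatives are nonnegative within each piece. So both first derivatives are nonnegative and nondecreasing in both variables, and $f$ is monotone submodular. Moreover $f(\emptyset)=0$, $f(V)=1$, and $f(y)=1-Q(1,0)\ge1-\tau$. Since $\partial_\beta Q\le1$, we have $f(S)\le|S|/k$ for $S\subseteq y$.

**The loss.** Let

$$\ell(z)=(\omega+\varphi(p))\min\Big\{\frac{|z\setminus y|}{(1-p)k},\,1\Big\},$$

which is monotone submodular in $z$. For feasible $z$ we have $|z\setminus y|/k=\beta$ and $(1-p)\alpha+p\beta=1-p$. On the first piece, $Q=\varphi(p)$. On the second, $\alpha-p\tau\ge1-p$, so $Q\ge\varphi(p)\beta/(1-p)$. In both cases $\ell(z)-Q\le\omega$. Hence $H(1)\le\omega+\tau$.

**Queries.** Call $S$ *typical* if $|\beta-(1-|S|/n)|\le\tau/2$. For such a set $(1-p)(\alpha-\beta)\le\tau/2$, so the first piece applies and $f(S)=1-(1-|S|/n)^r$. This expression does not involve $y$. By Hoeffding's inequality for sampling without replacement, a fixed set is atypical with probability at most $2e^{-k\tau^2/2}$.

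Fix the training data and the predictor's random choices, which are independent of the test reference $y$. Run the predictor on the function $1-(1-|S|/n)^r$. Its queries and its output $z$ are then fixed sets. If there are at most $e^{k\tau^2/4}$ queries, all these sets are typical with probability $1-o(1)$. In that event the run on $f$ is identical, and

$$\ell(z)\ge(1-\tau)(\omega+\varphi(p)),\qquad f(y\setminus z)\le1-p+\tau,\qquad f(z)=1-\varphi(p).$$

It follows that $R(h)-\kappa H(1)-a\,\mathbb Ef(y)-b\,\mathbb Ef(y\setminus z)$ is at least

$$(1-\tau)(\omega+\varphi(p))-\kappa(\omega+\tau)-a-b(1-p+\tau)-o(1).$$

By (11), this exceeds a positive constant for small $\tau$ and large $n$.

**The last claim.** Take $\omega=0$ in (11). Set $\ell(y)=0$ and, for $z\ne y$,

$$\ell(z)=1+f(y)-f(z)-af(y)-bf(y\setminus z)\in[0,2].$$

By (1), $H_{a,b}(1)\le1$. A typical feasible set has loss at least $1+\varphi(p)-a-b(1-p)-2\tau$. For small $\tau$ this exceeds $1$ by a constant. ∎

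## Appendix D: Proof of Theorem 4

**The problems.** Let $n=k+\lceil6k/\tau\rceil$. The feasible sets are the $k$-subsets, and the reference is a fixed $k$-set $y$. Each input hides a fresh uniform $k$-set $Z\subseteq V\setminus y$. For $S\subseteq V$, put

$$\alpha=\frac{|S\cap Z|}k,\quad\beta=\frac{|S\setminus Z|}k,\quad s=(\alpha-\tau)_+,\quad t=\beta+\min\{\alpha,\tau\},\quad\nu=(1-t/2)_+.$$

Define $f^-(S)=1-\nu^2$ and $f^+(S)=1-\nu\,(\nu-s)_+$.

The function $f^-$ is a concave nondecreasing function of the monotone submodular function $t$, so it is monotone submodular. The derivative of $f^+$ in $\alpha$ is $\nu$ for $\alpha<\tau$ and $\nu\,\mathbf 1[s<\nu]$ for $\alpha>\tau$. This is nonnegative and nonincreasing in both $\alpha$ and $\beta$. For fixed $\alpha$, the function $1-f^+$ is a product of nonnegative, convex, nonincreasing functions of $\beta$, so it is convex and nonincreasing in $\beta$. Thus $f^+$ is also monotone submodular.

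In problem $J\in\{1,\dots,M\}$, shell $J$ is $f^-$, all other shells are $f^+$, and $\ell=\frac34-f^-$. On feasible sets, $s=1-t$ and $t\in[\tau,1]$, with $t=\tau$ only at $Z$ and with $t=1$ at $y$. There

$$f^-=t-t^2/4,\qquad f^+=1-t/2+t^2/4.$$

So the loss is nonnegative on feasible sets, and $\boldsymbol u=\boldsymbol e_J$ has hinge loss $0$ and reference score $3/4$.

**Exact prediction.** Normalize $\|\boldsymbol w\|_1=1$, and suppose $w_J\le1/5$. The score is then strictly convex in $t$. It equals $3/4$ at $t=1$ and is at least $\frac45(1-\tau/2)>\frac34$ at $t=\tau$. Its unique maximizer is therefore $Z$, whose loss is at least $3/4-\tau$.

**Queries.** If $s=0$ or $|S|>3k$, both $f^+(S)$ and $f^-(S)$ equal $1-(1-|S|/(2k))_+^2$. For a fixed $S$ with $|S|\le3k$, we have $\mathbb E\alpha\le\tau/2$, so $\Pr[s>0]\le e^{-k\tau^2/2}$. Couple the learner, as in Appendix C, with its run on this common function. With at most $e^{k\tau^2/4}$ queries, its output is within total variation $o(1)$ of a law that does not depend on $J$.

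At most four coordinates of a normalized weight vector exceed $1/5$. Averaging over $J$, some problem has $w_J\le1/5$ with probability at least $1-4/M-o(1)$. ∎

## References

[1] H. Lin and J. Bilmes. Learning mixtures of submodular shells with application to document summarization. UAI, 2012. arXiv:1210.4871.

[2] G. Nemhauser, L. Wolsey and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Programming*, 1978.

[3] G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 1978.

[4] M. Sviridenko, J. Vondrák and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.*, 2017.

[5] C. Chekuri, J. Vondrák and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. FOCS, 2010.

[6] M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Oper. Res. Letters*, 2004.

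[7] A. Kulesza and F. Pereira. Structured learning with approximate inference. NIPS, 2007.

[8] T. Finley and T. Joachims. Training structural SVMs when exact inference is intractable. ICML, 2008.

[9] S. Tschiatschek, R. Iyer, H. Wei and J. Bilmes. Learning mixtures of submodular functions for image collection summarization. NIPS, 2014.

[10] S. Ross, J. Zhou, Y. Yue, D. Dey and J. A. Bagnell. Learning policies for contextual submodular prediction. ICML, 2013.

[11] M. Collins. Discriminative training methods for hidden Markov models. EMNLP, 2002.

[12] K. Raman, P. Shivaswamy and T. Joachims. Online learning to diversify from implicit feedback. KDD, 2012.

[13] A. Bärmann, S. Pokutta and O. Schneider. Emulating the expert: inverse optimization through online learning. ICML, 2017.

[14] S. Kakade, A. Kalai and K. Ligett. Playing games with approximation algorithms. *SIAM J. Comput.*, 2009.

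[15] Y. Filmus and J. Ward. A tight combinatorial algorithm for submodular maximization subject to a matroid constraint. FOCS, 2012.

[16] Q. Zhang, Z. Deng, Z. Chen, H. Hu and Y. Yang. Stochastic continuous submodular maximization: boosting via non-oblivious function. ICML, 2022.

[17] M. Pedramfar and V. Aggarwal. From linear to linearizable optimization. NeurIPS, 2024.

[18] C. Chekuri, J. Vondrák and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.*, 2014.

[19] V. Chatziafratis, T. Roughgarden and J. Vondrák. Stability and recovery for independence systems. arXiv:1705.00127.

[20] M. Feldman, J. Naor and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. FOCS, 2011.

[21] Y. Filmus, R. Schwartz and A. Smal. Separating coverage and submodular: maximization subject to a cardinality constraint. arXiv:2411.05553.

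[22] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.

[23] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 2011.

[24] S. Fujishige. *Submodular Functions and Optimization*, 2nd edition. Elsevier, 2005.
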